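# Exact Finite-Time Non-Equilibrium Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for probabilistic inference require the normalizing constant of a complicated density. Non-equilibrium importance sampling (NEIS) estimates it by averaging importance weights along the trajectories of a learned velocity field. A general existence theorem for zero-variance fields is known only for infinitely long trajectories, on the torus, and under a Morse assumption. In practice, however, the estimator is trained and run on a finite time window. We determine when a finite window suffices. On the torus, every smooth target and every window admit a smooth zero-variance field, which stays exact under a suitable time discretization. On $\mathbb R^d$ with $d\ge2$, a complete $C^1$ zero-variance field exists for every smooth positive base and target if and only if the window does not contain the sampling time in its interior. The infinite-time existence result on $\mathbb R^d$ follows as a corollary. The estimator resembles the invariance transform of Koopman kernel regression. In the proofs, we fix linear dynamics first and then solve for coordinates in which the trajectory average is exact.

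## 1 Introduction

Computing an integral $Z=\int q$ from samples is a basic task in Bayesian model selection, energy-based learning and statistical physics. Importance sampling draws $x$ from a tractable density $\rho_0$ and uses

$$Z=\mathbb E_{x\sim\rho_0}[q(x)/\rho_0(x)].$$

Its variance is large when $\rho_0$ misses the important regions of $q$. NEIS [2, 3] moves each sample along the flow of a time-independent velocity field and averages over the trajectory. Every field gives an unbiased estimator, so one can represent the field by a neural network and minimize the variance.

The first question about this learning problem is whether it is realizable. Cao and Vanden-Eijnden [3] proved that zero variance is attainable on the torus, under a Morse assumption, when the average runs over all times. Their theorem does not cover the finite-time objective that they train, and they leave its extension to $\mathbb R^d$ open.

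We settle finite-time realizability on the torus and on $\mathbb R^d$, $d\ge 2$. The problem has a parallel in Koopman kernel regression [1]. That method selects linear dynamics in advance and builds matching features by averaging over finite trajectories. The NEIS estimator is such an average of the importance weight. We prescribe the dynamics as a translation and construct the coordinates.

Section 2 states the problem and reviews earlier work. Section 3 contains the existence and impossibility results. Sections 4 and 5 give consequences for learning and for standard benchmarks. All proofs are in the supplementary material.

**Notation.** Smooth means $C^\infty$. The domain $\Omega$ is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$. The base $\rho_0$ and the target $\rho_1=q/Z$ are smooth positive probability densities, with measures $\mu_0,\mu_1$ and ratio $r=\rho_1/\rho_0$. A field $b$ is *complete* if its flow $X_t$ exists for all $t\in\mathbb R$. A diffeomorphism acts on densities by $\Psi^*g=(g\circ\Psi)|\det D\Psi|$. The window $[t_-,t_+]$ has length $T>0$ and uniform probability measure $\kappa$, and $(\kappa*g)(t)=\int g(t-\tau)\,\kappa(d\tau)$. The unit sphere $S\subset\mathbb R^d$ carries the normalized measure $d\theta$, and a bar denotes the mean over $S$.

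## 2 Problem Statement and Related Work

### 2.1 Problem Statement

For a complete $C^1$ field $b$, the finite-time estimator of [3, Proposition 2.1] is

$$A_b[q](x)=\int_{t_-}^{t_+}\frac{X_t^*q(x)}{\int_{t-t_+}^{t-t_-}X_s^*\rho_0(x)\,ds}\,dt,\qquad x\sim\rho_0.\tag{1}$$

Let $\rho_b=\int X_{-\tau}^*\rho_0\,\kappa(d\tau)$. This is the density of $X_\tau(x)$ for independent $x\sim\rho_0$ and $\tau\sim\kappa$. The denominator in (1) equals $T\,X_t^*\rho_b(x)$, so

$$A_b[q](x)=Z\int w(X_\tau x)\,\kappa(d\tau),\qquad w=\rho_1/\rho_b.\tag{2}$$

In particular, the estimator is unbiased and continuous in $x$. We seek a field with the following property.

**(ZV)** *Zero variance:* $A_b[q](x)=Z$ for every $x\in\Omega$.

By (2), this is implied by a property that also gives exact samples.

**(ES)** *Exact sampling:* $\rho_b=\rho_1$.

We call the window *two-sided* if $t_-<0<t_+$, and *one-sided* otherwise. Replacing $b$ by $-b$ reflects the window, so for one-sided windows we always take $t_-\ge0$.

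### 2.2 Related Work

**Importance sampling along orbits.** NEIS was introduced in [2], and NEO [4] is its discrete-time counterpart. The closest result to ours is [3, Proposition 3.1]. It shows that on $\mathbb T^d$ the infinite-time estimator

$$A_b^\infty[q](x)=\frac{\int_{\mathbb R}X_t^*q(x)\,dt}{\int_{\mathbb R}X_t^*\rho_0(x)\,dt}\tag{3}$$

equals $Z$ almost everywhere if $b=\nabla V$, where $V$ is a Morse function solving a Poisson equation with source $\rho_1-\rho_0$. The same paper treats particular examples on $\mathbb R^d$ and notes that (1) behaves like (3) as the speed grows without bound. We borrow its use of a flux with divergence $\rho_0-\rho_1$.

**Mixed variational flows.** MixFlows [5, 6] average the pushforwards of a base density under a target-preserving map. Their guarantees are asymptotic in the number of pushforwards. Property (ES) asks for equality at a finite time.

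**Transport by flows.** Moser's construction [7] transports one density to another with a time-dependent field. De Nitti and Fernández-Real [8] use a time-independent field, in general discontinuous, obtained from a functional equation along transport rays. Those results prescribe the law at one instant. Prescribing the window average leads instead to a nonlinear convolution equation of the type studied for travelling waves [9].

**Invariance transforms.** Following Hurwitz [10], Bevanda et al. [1] construct Koopman eigenfunctions from weighted averages over finite trajectories. As in [11], non-recurrence of the domain lets them choose the linear dynamics before the features. Up to normalization, (2) is their transform at eigenvalue zero, applied to $w$.

In [1] the flow is given and the function is unknown. Here the densities are given and the flow is unknown. We use periodic translations on the torus and non-recurrent translations on $\mathbb R^d$.

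## 3 Exact Trajectory Averages

### 3.1 Periodic Domains

If $X_T$ is the identity, the window average is an average over a compact group. A finite subgroup already suffices. For an integer $L\ge2$, put

$$a=(1,L,\dots,L^{d-1}),\qquad N=L^d,\qquad P_Lg(x)=\frac1N\sum_{n=0}^{N-1}g(x+na/N).$$

This is a shifted lattice rule [12]. A small change of coordinates makes it exact for all shifts at once.

**Lemma 1 (Exact invariance transform).** *Let $f_1,\dots,f_m$ be smooth functions on $\mathbb T^d$ with zero integral. For all large $L$ there is a smooth diffeomorphism $\Psi_L$ with $P_L(\Psi_L^*f_j)\equiv0$ for every $j$. Moreover, $\Psi_L\to\mathrm{id}$ in $C^\infty$.*

The time-discrete form of (1), which is NEO with uniform weights, is

$$A_b^N[q](x)=\sum_{n\in I}\frac{X_{nh}^*q(x)}{\sum_{l\in I}X_{(n-l)h}^*\rho_0(x)},\qquad h=T/N,$$

where $I$ is any set of $N$ consecutive integers.

**Theorem 1 (Zero variance on the torus).** *Let $d\ge1$, fix any window, and let $q_1,\dots,q_m$ be smooth functions on $\mathbb T^d$ of arbitrary sign. There are a smooth field $b$ and an integer $N$ such that*

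$$A_b[q_j](x)=A_b^N[q_j](x)=\int q_j\qquad\text{for all }x\text{ and }j.$$

*For a single positive target, there is also a smooth field that preserves $\mu_1$ and satisfies (ES).*

The last statement says that a continuous-time MixFlow can be exact after finite time.

### 3.2 Non-Recurrent Domains

On $\mathbb R^d$ the target may dominate the base throughout the tails, so mass must be exchanged with infinity. We separate the choice of trajectories from the choice of speed.

**Definition 1 (Balanced rays).** Consider smooth coordinates $(s,\theta)\in\mathbb R\times S$ in which $\mu_k=m_k\,ds\,d\theta$, and put $M_k(s,\theta)=\int_{-\infty}^sm_k(s',\theta)\,ds'$. The rays $\theta=\text{const}$ are *balanced* if the $M_k$ are smooth and, for every $\theta$,

$$M_0(\cdot,\theta)>M_1(\cdot,\theta),\qquad M_0(\infty,\theta)=M_1(\infty,\theta)<\infty.$$

**Lemma 2 (Existence of balanced rays).** *Let $d\ge2$, $t_-\ge0$ and $\rho_0\ne\rho_1$. Balanced rays covering all of space except their endpoints exist in each of the following exhaustive cases.*

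- ***(H)*** *If $\{r>1\}$ is unbounded, they run from a source point to infinity.*
- ***(L)*** *If $\{r<1\}$ is unbounded, they run from infinity to a sink point.*
- ***(C)*** *If $r=1$ outside a compact set, they run from a source to a sink on the sphere $\mathbb R^d\cup\{\infty\}$.*

*Near a source or sink, $\partial_s$ is a linear field $\beta z$ in a smooth chart $z$, and $M_1=\kappa*M_0$.*

Use $p=M_1(s,\theta)$ as the coordinate on each ray, and define $G$ by $M_0=G(M_1,\theta)$. Then $G(p,\theta)>p$ and $\partial_pG=1/r$. Suppose that a field traverses each whole ray along a trajectory $p(t,\theta)$, $t\in\mathbb R$. Its flow is a translation in the coordinates $(t,\theta)$. Comparing cumulative masses shows that (ES) follows from the *clock equation*

$$p(t,\theta)=\int G\big(p(t-\tau,\theta),\theta\big)\,\kappa(d\tau).\tag{4}$$

For a one-sided window, (4) determines the future from the past. Since no ray returns to itself, its solution has no closing condition to satisfy.

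**Theorem 2 (Zero variance on Euclidean space).** *Let $d\ge2$ and let the window be one-sided. For all smooth positive probability densities $\rho_0,\rho_1$ on $\mathbb R^d$:*

1. *there is a complete $C^1$ field satisfying (ES), and hence (ZV);*
2. *if $\{\rho_1>\rho_0\}$ is unbounded, the field can be chosen smooth.*

**Remark 1.** The fields in [3] have bounded derivative, and this requirement must be dropped in Theorem 2. Under (ZV), every Borel set $B$ satisfies

$$\mu_1(B)=\mathbb E_{\rho_0}\!\int(w\mathbf 1_B)(X_\tau x)\,\kappa(d\tau)\le\mu_0\{x:X_\tau x\in B\text{ for some }\tau\in[t_-,t_+]\}.$$

A globally Lipschitz field has $|X_\tau x|\le C(1+|x|)$ on the window. With a Gaussian base, it can therefore be exact only for sub-Gaussian targets.

In infinite time the speed is irrelevant, and the original class of fields suffices.

**Corollary 1 (Infinite window).** *For $d\ge2$ and all smooth positive probability densities $\rho_0,\rho_1$ on $\mathbb R^d$, there is a smooth field with bounded derivative such that $A_b^\infty[q]=Z$ almost everywhere.*

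This gives the existence statement on $\mathbb R^d$ anticipated in [3], although our field need not be a gradient.

### 3.3 Selecting the Window

The position of the window is immaterial on the torus, but it matters on $\mathbb R^d$.

**Theorem 3 (Two-sided obstruction).** *Let $t_-<0<t_+$ and $\delta=\min(t_+,-t_-)$. If a complete $C^1$ field on $\mathbb R^d$ satisfies (ZV), then $\{r\ge\delta/T\}$ is unbounded.*

A Gaussian target narrower than a Gaussian base violates this condition. Together with Theorem 2, this gives the classification.

**Corollary 2 (Universal windows).** *On $\mathbb R^d$, $d\ge2$, a window admits a complete $C^1$ zero-variance field for every pair of smooth positive densities if and only if it is one-sided.*

## 4 Learning Guarantees

On the torus, a smooth field attains zero variance at the given window length. Approximating that field controls the error of every single sample.

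**Proposition 1 (Stability).** *Let $b$ be a smooth field on $\mathbb T^d$ satisfying (ZV). There is a constant $C$ such that every field $\hat b$ with $\|\hat b-b\|_{C^1}\le1$ satisfies*

$$\sup_x|A_{\hat b}[q](x)-Z|\le C\|\hat b-b\|_{C^1}.$$

*In particular, trigonometric polynomial fields of degree $n$ and uniformly bounded $C^1$ norm attain variance $O(n^{-k})$ for every $k$.*

The same bound converts any $C^1$ approximation rate for neural networks into a variance bound, without increasing the speed or the horizon.

## 5 Examples

We apply the results to two benchmarks of [3], which use a standard Gaussian base and the windows $[0,1]$ and $[-\frac12,\frac12]$.

**Narrow Gaussian mixture.** The planar benchmark has component covariance $0.1I$, so $r\to0$ at infinity. The window $[0,1]$ admits a zero-variance field by Theorem 2. The symmetric window admits none by Theorem 3.

**Funnel.** Without truncation, the ratio $r$ of the funnel density tends to infinity along the first axis. The window $[0,1]$ therefore admits a smooth zero-variance field.

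## 6 Conclusion

Finite-time NEIS is realizable for every smooth target on the torus. On $\mathbb R^d$ with $d\ge2$, it is universally realizable exactly for one-sided windows.

These are existence results. The fields depend on the normalized target, the discretization in Theorem 1 uses $L^d$ nodes, and we make no claim about the convergence of training. We leave open whether Theorem 2 always holds with smooth fields or with gradient fields, and which individual targets are realizable with two-sided windows. The real line and boundary conditions on bounded domains are not treated.

---

# Supplementary Material

Appendix A collects standard tools and two auxiliary lemmas. Appendix B proves the results in the order in which they were stated.

## A Coordinates and Averages

We use three classical facts.

- **(T1)** [7] A smooth family of positive probability densities on a closed connected Riemannian manifold is carried to the uniform density by a smooth family of diffeomorphisms. These are joined to the identity by isotopies that depend smoothly on the parameter.
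- **(T2)** [13] On a connected manifold of dimension $d\ge2$, compactly supported diffeomorphisms act transitively on finite tuples of distinct points. The same holds for tuples of disjoint embeddings of the closed $d$-ball with matching orientations.
- **(T3)** [14] Any two smooth positive probability densities on $\mathbb R^d$, $d\ge2$, are related by a diffeomorphism.

**Lemma 3 (Sorting).** *Let $d\ge2$, $a<c<a'$ and $\eta>0$. Let $O_-,O_+$ be disjoint open subsets of the slab $(a,a')\times S$, and let $\mu$ be a finite smooth measure on it. Some compactly supported diffeomorphism of the slab moves all but $\mu$-mass $\eta$ of $O_-$ into $\{s<c\}$, and all but $\mu$-mass $\eta$ of $O_+$ into $\{s>c\}$.*

*Proof.* Cover all but mass $\eta$ of each set by finitely many disjoint closed coordinate balls inside it. By (T2), a diffeomorphism moves their centers to the required sides. Precompose it with a diffeomorphism that shrinks each ball sufficiently close to its center. ∎

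The next lemma is a form of Doeblin's argument.

**Lemma 4 (Forgetting).** *Let $t_-\ge0$. Suppose that a continuous function $y$ satisfies, for $t\ge t_0$,*

$$y(t)=\int a(t,\tau)\,y(t-\tau)\,\kappa(d\tau)+e(t),$$

*where $\int a\,d\kappa=1$, $C^{-1}\le a\le C$ and $|e(t)|\le Ce^{-\gamma t}(1+|y(t)|)$ with $\gamma>0$. Then $y$ is bounded on $[t_0,\infty)$, and its oscillation on $[u,\infty)$ decays exponentially in $u$. The bounds are uniform over families that share $t_0,C,\gamma$ and are uniformly bounded on compact intervals.*

*Proof.* Choose $\delta>0$ so that the lags $\tau\le\delta$ have total weight at most $1/2$. Put $Y(v)=\max_{[t_0-t_+,v]}|y|$. Then

$$Y(v+\delta)\le\tfrac12Y(v+\delta)+\tfrac12Y(v)+Ce^{-\gamma v}\big(1+Y(v+\delta)\big).$$

For large $v$ this gives $1+Y(v+\delta)\le(1+Y(v))/(1-2Ce^{-\gamma v})$, so $y$ is bounded. Apply the same argument to the running maximum and minimum started at $u$. It shows that on $[u,\infty)$ the function stays within $O(e^{-\gamma u})$ of its range on $[u,u+t_+]$.

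Fix $k$ with $kT>t_+$ and substitute the equation into itself $k$ times. Up to $O(e^{-\gamma t})$, the value $y(t)$ is an average of earlier values. The lag density is at least $C^{-k}$ times that of $\kappa^{*k}$, which is positive on $(kt_-,kt_+)$. For $t\in[u,u+t_+]$, these averages therefore share a component of mass $\alpha>0$, independent of $u$. Hence

$$\operatorname{osc}_{[u,\infty)}y\le(1-\alpha)\operatorname{osc}_{[u-kt_+,\infty)}y+O(e^{-\gamma u}).$$

Iterating proves the claim. ∎

## B Proofs of Theoretical Results

### Proof of Lemma 1

We may assume that $f=(f_1,\dots,f_m)$ is orthonormal in $L^2$. Call a function *invariant* if translation by $a/N$ fixes it.

The operator $P_L$ retains the Fourier modes $k$ with $k\cdot a\equiv0\pmod N$. If $0<|k|_\infty<L$, then $0<|k\cdot a|<N$. Hence $P_Lg\to\int g$ in $C^\infty$ for every smooth $g$. In particular,

$$P_Lf=\sum_{i=1}^d\partial_iE_{L,i},\qquad E_{L,i}=\partial_i\Delta^{-1}P_Lf,$$

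where each $E_{L,i}$ is invariant and tends to zero in $C^\infty$.

We remove one summand at a time. Fix $i$, suppose that $g_L\to f$ in $C^\infty$, and define for $u\in\mathbb R^m$

$$\Phi_L(\cdot,u)=P_L\Big[x\mapsto\int_0^{u\cdot g_L(x)}g_L(x+\tau e_i)\,d\tau\Big].$$

Then $\Phi_L(x,0)=0$. Moreover, $\Phi_L$ converges in $C^\infty_{\rm loc}$ to a function of $u$ alone, whose derivative at zero is $\int ff^\top=I$.

By the implicit function theorem, for large $L$ the equation $\Phi_L(x,u)=-E_{L,i}(x)$ has a unique small solution $u_L(x)$, and $u_L\to0$ in $C^\infty$. Uniqueness makes $u_L$ invariant. The map

$$\Psi(x)=x+\big(u_L(x)\cdot g_L(x)\big)e_i$$

tends to the identity in $C^\infty$, so it is a diffeomorphism for large $L$. Direct differentiation gives

$$\Psi^*g_L(x)=g_L(x)+\partial_i\int_0^{u_L(x)\cdot g_L(x)}g_L(x+\tau e_i)\,d\tau.$$

Since $u_L$ is invariant, $P_L\Psi^*g_L=P_Lg_L-\partial_iE_{L,i}$. Also, $\Psi^*g_L\to f$ in $C^\infty$. Start from $g_L=f$, perform this step for $i=1,\dots,d$, and compose the diffeomorphisms. ∎

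### Proof of Theorem 1

Apply Lemma 1 to $f_j=q_j-(\int q_j)\rho_0$, and define the flow by

$$X_t(\Psi_L(y))=\Psi_L(y+ta/T).$$

It is smooth and $T$-periodic. For $x=\Psi_L(y)$,

$$X_t^*f_j(x)=\frac{\Psi_L^*f_j(y+ta/T)}{\det D\Psi_L(y)}.$$

The sum of this expression over $N$ consecutive times spaced by $h$ vanishes. Integrating over the starting time shows that its integral over a period vanishes too. The denominators in $A_b^N$ and $A_b$ extend over full periods, so they do not depend on $n$ or $t$. Both estimators therefore equal $\int q_j$.

For the last statement, take $q_1=\rho_1$ and work in the coordinates $y$. The densities $n_k=\Psi_L^*\rho_k$ have the same average $n$ along each orbit. The field $(n/n_1)\,a/T$ has the same orbits, has period $T$, and preserves $\mu_1$. Let $\varphi$ be continuous and let $\tilde\varphi$ be its window average under this field. Since $\tilde\varphi$ is constant on orbits,

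$$\int\varphi\,\rho_b=\int\tilde\varphi\,d\mu_0=\int\tilde\varphi\,d\mu_1=\int\varphi\,d\mu_1.\qquad∎$$

### Proof of Lemma 2

**Step 1: linear models.** The ratio $r$ takes values on both sides of $1$. By Sard's theorem, each of $\{r<1\}$ and $\{r>1\}$ contains a point $x_*$ with $dr(x_*)\ne0$. Since $t_-\ge0$, there is a unique $\beta$ with

$$\int e^{-d\beta\tau}\kappa(d\tau)=r(x_*).$$

It is positive if $r(x_*)<1$, giving a source, and negative if $r(x_*)>1$, giving a sink. The window average of the density $e^{z_1}$ under the field $\beta z$ is $\Lambda(z_1)e^{z_1}$, where

$$\Lambda(z_1)=\int e^{-d\beta\tau}\exp\big((e^{-\beta\tau}-1)z_1\big)\,\kappa(d\tau).$$

We have $\Lambda(0)=r(x_*)$ and $\Lambda'(0)\ne0$. Put $z_1=\Lambda^{-1}(r)$ and complete it to coordinates $(z_1,x_2,\dots,x_d)$ centered at $x_*$. If $\mu_0$ has density $\varrho$ in these coordinates, replace $x_2$ by $z_2=e^{-z_1}\int_0^{x_2}\varrho$. In the resulting chart,

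$$\mu_0=e^{z_1}dz,\qquad\mu_1=\Lambda(z_1)e^{z_1}dz.$$

In the polar coordinates $z=e^{\beta s}\theta$, this says that $m_1=\kappa*m_0$ near $x_*$.

Use a source in case (H) and a sink in case (L). In case (C), first use (T3) to identify $(\mathbb R^d,\mu_0)$ with the punctured $d$-sphere and its uniform measure. Then $r$ extends smoothly by $1$, and we use both a source and a sink.

By (T2), the polar coordinates near the chosen points extend to global coordinates $\mathbb R\times S$. Orientations can be matched by $z_2\mapsto-z_2$, which preserves the model.

**Step 2: positive mean flux.** Write $\bar M_k(s)=\mu_k\{s'\le s\}$, $\bar D=\bar M_0-\bar M_1$ and $\mu=\mu_0+\mu_1$. We arrange that $\bar D>0$ everywhere. This already holds near a source or sink.

Suppose that $\bar D(a),\bar D(a')>0$. Apply Lemma 3 in this slab with $O_-=\{r<1\}$ and $O_+=\{r>1\}$. In the new coordinates, $\bar D\ge\bar D(a)-\eta$ on $[a,c]$ and $\bar D\ge\bar D(a')-\eta$ on $[c,a']$. Both bounds are positive for small $\eta$. This handles case (C).

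In case (L), fix $a_1$ and define $a_j\downarrow-\infty$ inductively as follows.

1. Choose a small ball $B_j$ with closure in $\{s<a_j,\ r<1\}$, and put $C_j=\sup_{B_j}1/r$.
2. For a small $\eta_j$, choose $a_{j+1}<a_j-1$ below $B_j$ with $\mu\{s\le a_{j+1}\}<\eta_j$.
3. Apply Lemma 3 in $(a_{j+1},a_j)\times S$, about the midpoint $c_j$ and with tolerance $\eta_j$. Take $O_-=B_j$, and let $O_+$ be the complement of its closure.

The set $\{s\le c_j\}$ now misses at most mass $\eta_j$ of $B_j$ and contains at most mass $2\eta_j$ outside $B_j$. For small $\eta_j$ it follows that $\bar D(c_j)>0$. It also follows that $\bar M_0\le C_j\bar M_1+2\eta_j$ on $s\le c_j$. Hence, again for small $\eta_j$,

$$\int_{-\infty}^{c_j}\frac{d\bar M_1}{\bar M_0}\ge\int_0^{\mu_1(B_j)-\eta_j}\frac{dp}{C_jp+2\eta_j}\ge1.$$

Now apply the slab argument between consecutive $c_j$, and between $c_1$ and a sphere near the sink. This preserves each set $\{s\le c_j\}$, and hence the last estimate. We obtain

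$$\bar D>0\ \text{ on }\mathbb R,\qquad\int_{-\infty}^0\frac{d\bar M_1}{\bar M_0}=\infty.\tag{5}$$

From now on the spheres $\{s=\text{const}\}$ are fixed.

**Step 3: rays near infinity.** We remain in case (L). By (T1) and a cutoff, change the angular coordinates so that $m_1=\bar m_1(s)$ for $s\le0$. Let $\varepsilon$ be any positive continuous function on $(-\infty,0]$. We claim that, after a smooth substitution $\theta\mapsto Q(s)\theta$ with $Q(s)\in SO(d)$,

$$M_1=\bar M_1,\qquad M_0=\bar M_0+E,\qquad|E|+|\nabla_\theta E|\le\varepsilon(s)\qquad(s\le0),\tag{6}$$

with $E$ smooth.

The function $g=m_0-\bar m_0$ has zero spherical mean. Given $\eta>0$, approximate Haar measure by finitely many rotations $Q_l$ such that the average of $g(s,Q_l\,\cdot)$ has $C^j(S)$ norm at most $\eta$ for all $s\in[-j,-j+1]$.

Divide this interval into short pieces. On each piece, let $Q$ equal the identity near the endpoints, spend equal time at each $Q_l$, and spend a small fraction of the time elsewhere. If the pieces and that fraction are small enough, then

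$$\Big\|\int_{-j}^sg(s',Q(s')\,\cdot)\,ds'\Big\|_{C^j(S)}\le2\eta\qquad(-j\le s\le-j+1).$$

Let $\eta$ decrease sufficiently fast with $j$, and put $Q=I$ for $s\ge0$. Summing over $j$ proves the claim.

We always take $\varepsilon<\bar D$, so that $M_0>M_1$ for $s\le0$. In case (H), perform Steps 2 and 3 with the measures exchanged and $s$ reversed.

**Step 4: joining the ends.** The functions

$$D^-=\int_{-\infty}^s(m_0-m_1)\,ds',\qquad D^+=\int_s^\infty(m_1-m_0)\,ds'$$

are now smooth, and positive near $-\infty$ and $+\infty$ respectively. Both have spherical mean $\bar D$. Interpolating through $\bar D$ with cutoffs in $s$ gives a positive function $\hat D$ with mean $\bar D$ that equals $D^\pm$ near $\pm\infty$. In case (L), take $\hat D=D^-$ for all $s\le0$. Put

$$W=\nabla_\theta\Delta_\theta^{-1}(m_0-m_1-\partial_s\hat D).$$

This vanishes near both ends, and the flux $(\hat D,W)$ has divergence $m_0-m_1$.

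Take the solutions of $d\theta/ds=W/\hat D$ as the new rays, labelled by their initial angle. In these coordinates the flux is $(D,0)$, with $D>0$ and $\partial_sD=m_0-m_1$. Near $-\infty$ nothing has changed, so $D=M_0-M_1$. Near $+\infty$ the coordinates have changed by a fixed diffeomorphism of $S$, so $D\to0$ on every ray. Thus the rays are balanced, and (5) and (6) persist in case (L).

Finally, integrate $m_1=\kappa*m_0$ from a source or sink. Since the total masses agree on each ray, this gives $M_1=\kappa*M_0$ there. ∎

### Proof of Theorem 2

If $\rho_0=\rho_1$, take $b=0$. Otherwise use Lemma 2. We suppress $\theta$ where possible. Differentiating (4) gives

$$T\,\partial_tp(t)=G(p(t-t_-))-G(p(t-t_+)).\tag{7}$$

**Step 1: continuation.** Let $P(\theta)$ be the total mass of a ray. Suppose that $p$ solves (4) for $t\le t_0$, is jointly $C^k$ with $1\le k\le\infty$, and has $\partial_tp>0$. We show that it extends to all $t$ with these properties and tends to $P$.

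If $t_->0$, then (4) gives the extension explicitly in steps of length $t_-$. If $t_-=0$, then (7) is an ordinary differential equation with $C^k$ data on successive intervals of length $T$.

At a first zero of $\partial_tp$, the right side of (7) would be positive, so there is no such zero. The solution cannot reach $P$ in finite time, because (4) would express $P$ as an average of smaller values. Its limit is a fixed point of $G$, and hence equals $P$.

By (7), $\partial_tp$ is also $C^k$. The field with these trajectories is therefore $C^k$.

In case (H), start with $s(t,\theta)=t$ near the source. This solves (4) by Lemma 2. The resulting field is smooth, complete and equal to $\beta z$ near the source. This proves part 2.

**Step 2: starting from infinity in case (L).** Define $\bar G$ on $(0,1)$ by $\bar M_0=\bar G(\bar M_1)$. By (5), $\bar G(p)>p$ and $\int_0dp/\bar G(p)=\infty$.

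We first solve (4) with $\bar G$ in place of $G$. Prescribe a small constant history $\eta$ on $t<0$. For $t\ge0$, the solution is nondecreasing, is $1/T$-Lipschitz and tends to $1$. It satisfies

$$p(t)\le\bar G(p(t-t_-))\quad\text{if }t_->0,\qquad Tp'\le\bar G(p)\quad\text{if }t_-=0.$$

Translate time so that $p(0)=1/2$. By these inequalities and the divergence of the integral, the starting time tends to $-\infty$ as $\eta\to0$, and the solutions stay bounded away from zero on compact intervals. Arzelà–Ascoli yields a positive nondecreasing solution $\bar p$ on $\mathbb R$. It is smooth by (7). Its limit at $-\infty$ is a fixed point of $\bar G$, and hence is $0$.

If $\bar p'(t)=0$, then the identity $\bar p'=\kappa*(\bar G'(\bar p)\bar p')$ forces $\bar p'$ to vanish on all the intervals $[t-kt_+,t-kt_-]$. These cover a half-line, which contradicts $\bar p>0$ and $\bar p(-\infty)=0$. Hence $\bar p'>0$. Translate time again so that $2\bar p(0)<\bar M_1(0)$.

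For $t\le0$, let $R(t)$ be a continuous upper bound for $1/r$ on the shell $\bar p(t)/2\le p\le2\bar p(t)$. This bound does not depend on the rotations used for (6). Choose a continuous function $\omega>0$ with

$$\omega\le\bar p/2,\qquad\kappa*(R\omega)\le\omega/2,\qquad(R\omega)(t-t_\pm)\le T\bar p'(t)/8.\tag{8}$$

To do so, take $\omega(t)=\omega_0\exp(-\int_t^0\ell)$ with $\ell$ positive and nonincreasing. Then

$$\kappa*(R\omega)(t)\le\frac{\omega(t)}{T\ell(t)}\max_{[t-t_+,t]}R.$$

All three conditions hold if $\ell$ is large enough and $\omega_0$ is small enough.

Now choose $\varepsilon$ in (6) so that $|E|+|\nabla_\theta E|\le R(t)\omega(t)$ on the shell at each time $t\le0$. This is possible because each sphere lies in these shells only for a compact set of times. On the shells, $G=\bar G+E$ and $0<\partial_pG\le R$.

By (8), the right side of (4) maps the set of continuous functions with $|p-\bar p|\le\omega$ into itself. It contracts the norm $\sup|\cdot|/\omega$ by a factor $1/2$. Its fixed point $p(\cdot,\theta)$ satisfies

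$$|p(t,\theta)-p(t,\theta')|\le\omega(t)\operatorname{dist}(\theta,\theta').$$

By (7) and (8), it also satisfies $\partial_tp\ge\bar p'/2>0$.

A difference quotient $y$ of $p$ in $\theta$ solves an equation $y=\kappa*(ay+e)$ with $|a|\le R$, $|e|\le R\omega$ and $|y|\le\omega$. It therefore equals its Neumann series, whose $n$th term is at most $2^{-n}\omega$. As the increment tends to zero, $a$ and $e$ converge locally uniformly to the corresponding derivatives of $G$. The series converges termwise, and its limit is continuous in $(t,\theta)$.

Thus $p$ is $C^1$. Step 1 now gives a $C^1$ field away from the sink, all of whose trajectories exist for all times.

**Step 3: regularity at a sink.** Consider a $C^1$ solution near a sink. Write its trajectories as $s(t,\theta)=t+\xi(t,\theta)$, and put $\delta_\tau(t)=\xi(t-\tau)-\xi(t)$. In the linear model, all derivatives of $\log m_0$ of positive order are bounded. Subtracting $M_1=\kappa*M_0$ from (4) gives, for large $t$,

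$$\int\!\!\int_0^{\delta_\tau(t)}m_0\big(s(t)-\tau+u,\theta\big)\,du\,\kappa(d\tau)=0.\tag{9}$$

Hence $\xi(t)$ is an average of the values $\xi(t-\tau)$ with positive weights. It cannot reach, for a first time, a level outside its range on an initial interval of length $t_+$. So $\xi$ is bounded, and the normalized weights are bounded above and below. Lemma 4 gives $\delta_\tau=O(e^{-\gamma t})$ uniformly, for some $\gamma>0$.

Differentiate (9) in $\theta$. The derivative $\partial_\theta\xi$ satisfies the hypothesis of Lemma 4, with weights proportional to $m_0(s(t)-\tau+\delta_\tau,\theta)$. It is therefore bounded, and $\partial_\theta\delta_\tau\to0$ uniformly.

By (7),

$$\partial_ts=\frac{M_0(s-t_-+\delta_{t_-})-M_0(s-t_++\delta_{t_+})}{T\,m_1(s)}=:H(s,\theta,\delta_{t_-},\delta_{t_+}).$$

Here $H(s,\theta,0,0)=1$, and $H$ has bounded first and second derivatives while its last two arguments stay bounded. It follows that $\partial_ts\to1$, and then that $\partial_t\delta_{t_\pm}\to0$. Consequently the first derivatives of $\partial_ts$ tend to zero, both in $(t,\theta)$ and in $(s,\theta)$.

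The field thus has the form $b(z)=v(z)\beta z$, with $v\to1$ and $|z||\nabla v|\to0$ as $z\to0$. It extends to a $C^1$ field with $b(0)=0$. This completes case (L).

**Step 4: removing the point at infinity in case (C).** One ray on the sphere passes through $\infty$. We reroute the nearby rays so that this point is never reached.

Near $\infty$ we have $\mu_0=\mu_1=dp\,d\theta$ and $G(p,\theta)=p+D(\theta)$. Take a coordinate cube centered at $\infty$, with $\zeta_1=p-\text{const}$ and with volume-preserving coordinates $(\zeta_2,\dots,\zeta_d)$ on $S$. Let $\chi$ be smooth and nondecreasing, with $\chi(u)=u$ near zero and $\chi(|\zeta|^2)=1$ outside a small ball in the cube. Put

$$\psi=\zeta_2\,\chi(|\zeta|^2),\qquad Y=(\partial_2\psi)\,\partial_1-(\partial_1\psi)\,\partial_2.$$

The field $Y$ is divergence-free and equals $\partial_1$ outside the ball. Its first component is positive except at $0$, and $DY(0)=0$. It preserves $\vartheta=(\psi,\zeta_3,\dots,\zeta_d)$.

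Each orbit with $\vartheta\ne0$ crosses the cube and leaves on the ray on which it entered. The axis $\vartheta=0$ splits into an incoming and an outgoing orbit, each of infinite $Y$-duration. Let $\sigma$ denote the $Y$-time since entering the cube. Then $d\sigma\,d\vartheta=d\zeta$. Rerouting along $Y$ therefore changes only the length of the segment on which $G=p+D$, and the rays with $\vartheta\neq0$ remain balanced.

Solve (4) from the source by Step 1. The resulting field is smooth away from the sink and the outgoing ray.

To examine it near that ray, let $p^0(t,\theta)$ be the solution obtained when the segment $G=p+D$ continues forever. Put $\tau_0=\int\tau\,d\kappa>0$. For large $t$, both $y=p^0-Dt/\tau_0$ and $\partial_\theta y$ are fixed by convolution with $\kappa$. Lemma 4 applies to both. Since

$$T\partial_ty=y(t-t_-)-y(t-t_+),$$

the function $\partial_ty$ and its first derivatives decay exponentially. Inside the cube, the field is therefore

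$$b=\big(D(\vartheta)/\tau_0+\eta(\sigma,\vartheta)\big)Y,\qquad|\eta|+|\nabla\eta|\le Ce^{-\gamma\sigma}$$

for some $\gamma>0$. Set $\eta=0$ on the outgoing orbit.

As a point approaches that orbit, $\sigma\to\infty$. Every orbit spends a uniformly bounded time in the part of the cube outside a given neighborhood of $0$. Since $DY(0)=0$, Gronwall's inequality gives $|\nabla\sigma|\le C_\epsilon e^{\epsilon\sigma}$ for every $\epsilon>0$. Thus $\eta(\sigma,\vartheta)$ and its gradient tend to zero, and $b$ is $C^1$ across the outgoing orbit.

On that orbit, the constant speed $D/\tau_0$ solves (4). For nearby rays, the last $t_+$ units of time before the exit lie in the cube. Measuring $p$ from the exit face, these histories depend on $\theta$ in a $C^1$ manner. Step 1 continues them to the sink, and Step 3 applies there.

The two special orbits have infinite $Y$-duration and bounded speed relative to $Y$, so $b$ is complete on $\mathbb R^d$. Finally, (4) gives $\rho_b=\rho_1$ almost everywhere, and hence everywhere by continuity. ∎

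### Proof of Corollary 1

If $\rho_0=\rho_1$, take a nonzero constant field. Otherwise, the rays constructed above are the orbits of a smooth field on $\mathbb R^d$ that is linear near the source or sink. In case (C) we use the rerouted rays.

Multiply this field by $\sum_jc_j\chi_j$, where $(\chi_j)$ is a compactly supported partition of unity and the $c_j>0$ are small enough to make the derivative of the product bounded. The orbits do not change. By a change of variables, (3) equals $Z$ times the ratio of the two total masses of the ray through $x$. This ratio is $1$ for almost every $x$. ∎

### Proof of Theorem 3

Fix $x$, and write $n_k(t)=X_t^*\rho_k(x)$ and $w(t)=w(X_tx)$. By (2) and (ZV), $w$ has mean $1$ over every interval of length $T$. Averaging over $u\in[0,T]$ shows that some interval $I=[u,u+\delta]\subset[0,2T]$ satisfies $\int_Iw\ge\delta$.

For $t\in I$ we have $I\subset[t-t_+,t-t_-]$, and so

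$$n_1(t)=\frac{w(t)}T\int_{t-t_+}^{t-t_-}n_0\ge\frac{w(t)}T\int_In_0.$$

Integrating over $I$ gives $\int_In_1\ge(\delta/T)\int_In_0$. Hence $r(X_tx)\ge\delta/T$ for some $t\in[0,2T]$.

Every trajectory thus meets the closed set $K=\{r\ge\delta/T\}$ within time $2T$. If $K$ were bounded, then $\mathbb R^d=\bigcup_{t\in[0,2T]}X_{-t}(K)$ would be compact, which is false. ∎

### Proof of Proposition 1

Put $\epsilon=\|\hat b-b\|_{C^1}$. The times occurring in (1) form a bounded set, and on this set the two flows differ by $O(\epsilon)$ by Gronwall's inequality. Since $\operatorname{div}b$ is Lipschitz, Liouville's formula shows that their Jacobian determinants also differ by $O(\epsilon)$.

The numerators and denominators in (1) therefore change by $O(\epsilon)$, uniformly in $x$. The denominators are uniformly bounded below, which proves the estimate.

The degree-$n$ Fourier truncation of a smooth field converges in $C^1$ faster than any power of $1/n$. This gives the last statement. ∎
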